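# Linear Quadratic Regulation of Graphon Dynamical Systems of Arbitrary Rank: Low-Complexity Solutions and the Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns finite-horizon linear quadratic regulation (LQR) for systems whose dynamics and non-negative cost weights are matrix polynomials in finitely many graphons. The graphons need not commute or have finite rank. For scalar subsystems coupled by one symmetric graphon of rank $d$, Gao and Caines obtained the optimal feedback from $d+1$ scalar Riccati equations. We show that $d+1$ such equations yield, for a symmetric graphon of any rank, a feedback with excess cost at most $(C/(d+1))^{d+1}$ on unit initial states. For the general model we consider deterministic schemes that compute a control from the initial state in $k$ rounds of communication through the graphons. If the weights are non-negative under all sufficiently weak couplings, the least worst-case excess cost is $\big((\rho^2\sigma^2+o(1))/(2k)\big)^k$. Here $\sigma$ bounds the couplings and $\rho$ is a joint spectral radius that does not depend on the network. A finite-dimensional Riccati equation attains this rate. An example gives the constant in closed form.

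## I. Introduction

Power grids, epidemics and large populations of interacting agents lead to control problems on networks so large that the full Riccati equation is out of reach. For networks with a useful graph distance, controllers of limited range have an optimality gap that decays exponentially in the range, under suitable stability and locality conditions [6], [7]. Polynomial graph filters provide distributed controllers when all system matrices are diagonalized by one graph [8].

Dense networks are described by graphons [5], on which Gao and Caines based a control methodology [2]. In [1] they solved the LQR problem for scalar subsystems when all couplings are polynomials in one graphon of rank $d$. Their optimal law uses $d+1$ scalar Riccati equations and can be evaluated locally. Later work treats vector subsystems [4], and several graphons supported on a common finite-dimensional invariant subspace [3]. For infinite rank, [1] and [3] use low-rank approximation. General graphon problems lead to systems of infinite-dimensional Riccati equations; see for example [9].

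Discarding small eigenvalues can be expensive: the truncated law of [1] with $d$ modes can lose a cost of order $1/d$ (Section VII). This paper removes the finite-rank assumption and determines the best attainable accuracy. For a fixed horizon and non-negative weights, the results are as follows.

1. For vector subsystems and non-commuting, possibly directed graphons, a projected Riccati equation gives a control, computed from the initial state, whose excess cost decays superexponentially (Theorem 1).
2. In the scalar setting of [1], $d+1$ scalar Riccati equations give a state feedback with excess cost at most $(C/(d+1))^{d+1}\|\mathbf x_0\|^2$, whatever the rank. The main theorem of [1] is the case of zero error (Theorem 2).
3. If the weights are non-negative for all weak couplings, no deterministic scheme that precomputes the control improves on the rate per round of Theorem 1, or on its constant. This holds even for uniformly bounded graphons (Theorem 3).

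### Notation

Let $H=L^2[0,1]$. The symbol $\otimes$ denotes the Hilbert tensor product, and an operator on one factor is identified with its tensor product with the identity. The adjoint is written $^\top$ and the Hilbert–Schmidt norm $\|\cdot\|_2$. For a tuple $Z=(Z_1,\dots,Z_m)$, put $\|Z\|_2^2=\sum_i\|Z_i\|_2^2$. For a word $v=i_1\cdots i_s$ of length $|v|=s$, put $Z^v=Z_{i_1}\cdots Z_{i_s}$, with $Z^\emptyset=I$. Sobolev spaces in time are written $W^{s,2}$.

## II. System Model

### A. Linear Graphon Dynamical Systems

Fix signs $\varepsilon_1,\dots,\varepsilon_m\in\{\pm1\}$. A *coupling* is a tuple $\mathbf K=(\mathbf K_1,\dots,\mathbf K_m)$ of real kernels in $L^2([0,1]^2)$, viewed as operators on $H$, with $\mathbf K_i^\top=\varepsilon_i\mathbf K_i$. A directed graphon enters through its symmetric and skew-symmetric parts.

A *polynomial* is a finite sum $F(Z)=\sum_vF_v\otimes Z^v$ with real matrix coefficients. Let $F^*$ be obtained by transposing the coefficients, reversing the words and replacing $Z_i$ by $\varepsilon_iZ_i$. Then $F^*(\mathbf K)=F(\mathbf K)^\top$.

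Given polynomials $A$ and $B$, the system is
$$\dot{\mathbf x}_t=\mathbb A\mathbf x_t+\mathbb B\mathbf u_t,\qquad \mathbb A=A(\mathbf K),\quad \mathbb B=B(\mathbf K),\quad t\in[0,T],\tag{1}$$
with $\mathbf x_t\in H^n$ and $\mathbf u\in L^2([0,T];H^{n_u})$. The operators are bounded, so (1) has a unique solution for each $\mathbf x_0$. The model of [1] has $m=n=n_u=1$, $\varepsilon_1=1$ and $A(\lambda)=\alpha_0+\lambda$.

### B. Relation to Finite Network Systems

A network of $N$ nodes is represented by kernels and states that are constant on the cells of a uniform partition of $[0,1]$ [2]. Then $\mathbf K_i$ acts as an adjacency matrix divided by $N$. The controls of Section IV preserve such step functions, and their error bounds do not depend on $N$.

## III. Optimal Control Problem

### A. Control Objective

Given polynomials $Q$ and $P$, set $\mathbb Q=Q(\mathbf K)$ and $\mathbb P=P(\mathbf K)$. The cost to be minimized is
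$$J(\mathbf u)=\int_0^T\big(\langle\mathbf x_t,\mathbb Q\mathbf x_t\rangle+\|\mathbf u_t\|^2\big)dt+\langle\mathbf x_T,\mathbb P\mathbf x_T\rangle .$$

**Assumption 1.** $\|\mathbf K\|_2\le\sigma$, and $\mathbb Q$ and $\mathbb P$ are self-adjoint and non-negative.

Let $S=BB^*$ and $\mathbb S=S(\mathbf K)$. Fix an integer $h$ larger than the degrees of $A,B,S,Q,P$. The polynomials, the signs and $T$ constitute the *model*. Constants $C$ depend only on the model and on $\sigma>0$, unless further dependence is indicated.

### B. Existence and Uniqueness of Optimal Solutions

**Proposition 1.** Let $\mathbb A,\mathbb S,\mathbb Q,\mathbb P$ be operators of norm at most $\Lambda$ on any Hilbert space, the last three self-adjoint and non-negative. The problem
$$\dot x=\mathbb Ax-\mathbb Sp+f,\quad \dot p=-\mathbb Qx-\mathbb A^\top p+g,\quad x_0=\xi,\quad p_T=\mathbb Px_T+\xi'\tag{2}$$
has a unique solution, and
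$$\|(x,p)\|_{W^{1,2}}\le C_{\Lambda,T}\big(\|\xi\|+\|\xi'\|+\|f\|_{L^2}+\|g\|_{L^2}\big).$$

*Proof.* The Riccati equation
$$\dot{\mathbb M}=\mathbb A^\top\mathbb M+\mathbb M\mathbb A-\mathbb M\mathbb S\mathbb M+\mathbb Q,\qquad\mathbb M_0=\mathbb P,\tag{3}$$
has a non-negative solution on $[0,T]$ [10, Part IV]. Comparison with the zero control bounds it in terms of $\Lambda$ and $T$. The substitution $p_t=\mathbb M_{T-t}x_t+s_t$ turns (2) into
$$\dot s=-(\mathbb A-\mathbb S\mathbb M_{T-t})^\top s-\mathbb M_{T-t}f+g,\qquad s_T=\xi',$$
followed by a linear initial value problem for $x$. Gronwall's inequality gives the estimate. ∎

Under Assumption 1, let $\mathbf w^*=(\mathbf x^*,\mathbf p^*)$ solve (2) with $\xi=\mathbf x_0$ and $f=g=0$, $\xi'=0$. The unique optimal control is $\mathbf u^*=-\mathbb B^\top\mathbf p^*$ [10]. Expanding the quadratic $J$ at its minimum gives
$$\|\mathbf u-\mathbf u^*\|_{L^2}^2\le J(\mathbf u)-J(\mathbf u^*)\le C\|\mathbf u-\mathbf u^*\|_{L^2}^2.\tag{4}$$

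### C. The Growth Constant of the Model

Testing on an orthonormal sequence shows that Assumption 1 makes the matrices $Q_\emptyset$ and $P_\emptyset$ symmetric and non-negative. Hence Proposition 1 applies to one uncoupled subsystem. Put
$$\mathcal H=\begin{pmatrix}A&-S\\-Q&-A^*\end{pmatrix},\qquad Y=W^{1,2}([0,T];\mathbb R^{2n}).$$
For a non-empty word $v$ and $w=(x,p)\in Y$, let $G_vw=w'=(x',p')$ solve
$$\dot w'=\mathcal H_\emptyset w'+\mathcal H_vw,\qquad x'_0=0,\qquad p'_T=P_\emptyset x'_T+P_vx_T .$$
The operator $G_v$ maps $Y$ boundedly into $W^{2,2}$, so it is compact on $Y$.

Let $X$ be the Hilbert space of families $y=(y_v)_{|v|<h}$ with $y_v=(x_v,p_v)\in Y$. Define operators $\Gamma_i$ on $X$ and an output map $\Omega:X\to L^2([0,T];\mathbb R^{n_u})$ by
$$(\Gamma_iy)_\emptyset=\sum_{|v|<h}G_{iv}y_v,\qquad(\Gamma_iy)_{jv}=\delta_{ij}y_v,\qquad\Omega y=-\sum_{|v|<h}(B^*)_vp_v .$$
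Write $\Gamma(Z)=\sum_i\Gamma_i\otimes Z_i$. In particular, $\Gamma(\theta)=\sum_i\theta^i\Gamma_i$ for $\theta\in\mathbb R^m$.

For $\xi\in\mathbb R^n$, let $y^\xi\in X$ have as its $\emptyset$-component the optimal state and costate of the uncoupled subsystem started at $\xi$, and let its other components vanish. Let $X_0$ be the smallest closed subspace that contains every $y^\xi$ and is invariant under every $\Gamma_i$. Define
$$\kappa_\ell=\sup_{|\theta_1|=\dots=|\theta_\ell|=1}\big\|\Gamma(\theta_\ell)\cdots\Gamma(\theta_1)|_{X_0}\big\|,\qquad \rho=\lim_{\ell\to\infty}\kappa_\ell^{1/\ell},\tag{5}$$
where $|\cdot|$ is the Euclidean norm. The limit exists by submultiplicativity. It is a joint spectral radius [11] and does not involve $\mathbf K$. Proposition 2 computes it in the setting of [1].

For an initial state $\mathbf x_0=\sum_a\xi_a\otimes f_a$, put $\mathbf y^0=\sum_ay^{\xi_a}\otimes f_a$.

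**Lemma 1.**

(i) Let $Z$ be any tuple of bounded operators on a real or complex Hilbert space. Then $\mathbf y=\mathbf y^0+\Gamma(Z)\mathbf y$ if and only if $\mathbf y_v=Z^v\mathbf w$ for all $v$, where $\mathbf w=(\mathbf x,\mathbf p)$ has initial state $\mathbf x_0$ and satisfies $\dot{\mathbf w}=\mathcal H(Z)\mathbf w$, $\mathbf p_T=P(Z)\mathbf x_T$. In this case $\Omega\mathbf y=-B^*(Z)\mathbf p$.

(ii) Every product of $h$ of the $\Gamma_i$ is compact. Under Assumption 1, the solution for $Z=\mathbf K$ is unique and lies in $X_0\otimes H$.

(iii) Let $\Theta_j$ be $m$-tuples of linear maps $\mathcal E_{j-1}\to\mathcal E_j$ between Euclidean spaces, with $\|\Theta_j\|_2\le1$. Then $\Gamma(\Theta_\ell)\cdots\Gamma(\Theta_1)$ has norm at most $\kappa_\ell$ on $X_0\otimes\mathcal E_0$.

*Proof.* (i) The components indexed by non-empty words say that $\mathbf y_{iv}=Z_i\mathbf y_v$. With $\mathbf w=\mathbf y_\emptyset$, the remaining component says that
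$$\mathbf w=\mathbf y^0_\emptyset+\sum_{v\ne\emptyset}(G_v\otimes Z^v)\mathbf w .$$
By uniqueness for the uncoupled problem, this is the stated boundary value problem.

(ii) Each $\Gamma_i$ is a compact operator plus a shift that increases word length. A product of $h$ such shifts is zero, which proves the first claim. It follows that $\Gamma(\mathbf K)^h$ is compact. By (i) and Proposition 1, $I-\Gamma(\mathbf K)$ is injective. The Fredholm alternative for power-compact operators makes it bijective on the invariant subspace $X_0\otimes H$, which contains $\mathbf y^0$.

(iii) In orthonormal bases, each entry of $\Theta_j$ is a vector in $\mathbb R^m$. Let $|\Theta_j|$ be the matrix of the lengths of these vectors. The $(a,b)$ entry of the product has norm at most $\kappa_\ell(|\Theta_\ell|\cdots|\Theta_1|)_{ab}$ on $X_0$. The norm of a block operator is at most that of any entrywise majorant of its block norms. Finally, each $|\Theta_j|$ has operator norm at most $\|\Theta_j\|_2\le1$. ∎

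## IV. Solutions via Krylov Decoupling

In place of eigenspaces we use subspaces generated by the initial state. Let $V_0\subset H$ be spanned by the $n$ components of $\mathbf x_0$, and put $V_j=V_{j-1}+\sum_i\mathbf K_iV_{j-1}$. Let $\Pi_j$ be the orthogonal projection onto $V_j$, with $\Pi_{-1}=0$. The range of $\Delta_j=\Pi_j-\Pi_{j-1}$ is called *layer $j$*. Define
$$a_j=\|\Delta_j\mathbf K\Delta_j\|_2,\qquad b_j=\|\Delta_j\mathbf K\Delta_{j-1}\|_2,\qquad\beta_j=b_1\cdots b_j,\quad\beta_0=1.$$

### A. Layered Dynamics

**Lemma 2.** Under Assumption 1, each $\mathbf K_i$ connects only equal or adjacent layers, and
$$\sum_ja_j^2+2\sum_jb_j^2\le\sigma^2,\qquad\beta_k^2\le\Big(\frac{\sigma^2}{2k}\Big)^k.\tag{6}$$
For $|v|\le h$, expand $\mathbf K^v\Delta_i$ as a sum of products of blocks, indexed by walks from layer $i$. If $j>i$, the walks that visit layer $j$ contribute a total norm of at most $Cb_{i+1}\cdots b_j$. There are no such walks if $j-i>h$.

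*Proof.* By construction $\Delta_l\mathbf K_i\Delta_j=0$ for $l>j+1$, and transposition gives the same for $l<j-1$. The blocks are orthogonal in the Hilbert–Schmidt inner product, which gives the first inequality. The second follows from the arithmetic–geometric mean inequality.

There are at most $3^h$ walks. One that reaches layer $j$ takes each of the steps $i\to i+1,\dots,j-1\to j$, and its other factors have norm at most $\sigma$. ∎

### B. Decay of the Optimal Trajectory

Let $r_j=\|(I-\Pi_{j-1})\mathbf w^*\|_{W^{1,2}}$.

**Lemma 3.** Under Assumption 1, for every $\eta>0$ and $j\ge0$,
$$r_j\le C_\eta(\rho+\eta)^j\beta_j\|\mathbf x_0\|.$$

*Proof.* See Appendix A. ∎

No smallness of $\mathbf K$ is required. By (6), only boundedly many layers are strongly coupled, and these affect only $C_\eta$.

### C. Centralized Solution

Fix $k\ge1$, and write $\Pi=\Pi_{k-1}$ and $\hat{\mathbf K}=\Pi\mathbf K|_{V_{k-1}}$. Define reduced operators on $V_{k-1}^n$ in either of two ways.

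- *Compression.* Take $\hat{\mathbb F}=\Pi F(\mathbf K)\Pi$ for $F=A,S,Q,P$, and $\hat{\mathbb B}=\Pi\mathbb B$.
- *Substitution.* Take $\hat{\mathbb F}=F(\hat{\mathbf K})$ for $F=A,B,S,Q,P$. This is allowed when $Q(\hat{\mathbf K})$ and $P(\hat{\mathbf K})$ are self-adjoint and non-negative.

Let $\hat{\mathbb M}$ solve the finite-dimensional Riccati equation (3) for the reduced operators, and set
$$\hat{\mathbf u}_t=-\hat{\mathbb B}^\top\hat{\mathbb M}_{T-t}\hat{\mathbf x}_t,\qquad\dot{\hat{\mathbf x}}_t=(\hat{\mathbb A}-\hat{\mathbb S}\hat{\mathbb M}_{T-t})\hat{\mathbf x}_t,\qquad\hat{\mathbf x}_0=\mathbf x_0.\tag{7}$$

**Theorem 1.** Under Assumption 1, for every $\eta>0$ and $k\ge1$,
$$J(\hat{\mathbf u})-J(\mathbf u^*)\le C_\eta(\rho+\eta)^{2k}\beta_k^2\|\mathbf x_0\|^2\le C_\eta\Big(\frac{(\rho+\eta)^2\sigma^2}{2k}\Big)^k\|\mathbf x_0\|^2.\tag{8}$$
If the ranges of the $\mathbf K_i$ span a space of dimension $d<k$, then $\hat{\mathbf u}=\mathbf u^*$.

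*Proof.* Let $\hat{\mathcal H}$ be the reduced Hamiltonian operator. The pair $\hat{\mathbf w}_t=(\hat{\mathbf x}_t,\hat{\mathbb M}_{T-t}\hat{\mathbf x}_t)$ solves the unforced reduced problem (2). The pair $\Pi\mathbf w^*$ solves the reduced problem with the same initial state and the forcing
$$\Pi\mathcal H(\mathbf K)(I-\Pi)\mathbf w^*+(\Pi\mathcal H(\mathbf K)-\hat{\mathcal H})\Pi\mathbf w^*.$$
Its terminal offset is
$$\Pi\mathbb P(I-\Pi)\mathbf x_T^*+(\Pi\mathbb P-\hat{\mathbb P})\Pi\mathbf x_T^*.$$
In each expression the second term vanishes under compression. Under substitution it consists of walks that visit layer $k$. Lemma 2 and Proposition 1 therefore give
$$\|\hat{\mathbf w}-\mathbf w^*\|_{W^{1,2}}\le C\Big(r_k+\sum_{\max(0,k-h)\le i<k}b_{i+1}\cdots b_k\,r_i\Big).$$
The term $(\mathbb B^\top-\hat{\mathbb B}^\top)\Pi\mathbf p^*$ obeys the same bound for the same reason. Hence so does $\|\hat{\mathbf u}-\mathbf u^*\|_{L^2}$. By Lemma 3, the bound is at most $C_\eta(\rho+\eta)^k\beta_k\|\mathbf x_0\|$. Now (4) and (6) give (8).

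In the finite-rank case, $\dim V_j\le\dim V_0+d$ for all $j$. Each non-zero $b_j$ increases the dimension, so $\beta_{d+1}=0$. ∎

### D. Localized Solutions

In this subsection $m=n=n_u=1$ and $\mathbf K$ is symmetric. Let $M_t(\lambda)$ solve
$$\dot M=2A(\lambda)M-B(\lambda)^2M^2+Q(\lambda),\qquad M_0=P(\lambda).\tag{9}$$
List the distinct non-zero eigenvalues of $\mathbf K$ as $\mu_1,\mu_2,\dots$ in order of non-increasing modulus, and put $\mu_0=0$. Let $d\ge0$ be an integer not exceeding their number, with $\mu_{d+1}=0$ if there are exactly $d$. For $0\le j\le d$, define
$$L_j(\lambda)=\prod_{0\le l\le d,\ l\ne j}\frac{\lambda-\mu_l}{\mu_j-\mu_l}.$$

**Theorem 2.** In this scalar setting, under Assumption 1, the state feedback
$$\mathbf u_t(\gamma)=-\sum_{j=0}^dB(\mu_j)M_{T-t}(\mu_j)\,[L_j(\mathbf K)\mathbf x_t](\gamma),\qquad\gamma\in[0,1],\tag{10}$$
satisfies, for every initial state,
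$$J(\mathbf u)-J(\mathbf u^*)\le C^{d+1}(\mu_1\cdots\mu_{d+1})^2\|\mathbf x_0\|^2\le\Big(\frac{C\sigma^2}{d+1}\Big)^{d+1}\|\mathbf x_0\|^2.\tag{11}$$

*Proof.* The compact set
$$\Sigma=\{\lambda\in[-\sigma,\sigma]:Q(\lambda)\ge0,\ P(\lambda)\ge0\}$$
contains the spectrum of $\mathbf K$. Equation (9) is solvable on $[0,T]$ for $\lambda\in\Sigma$, and hence for $\lambda$ in a complex neighbourhood $U$ of $\Sigma$. There $F_t(\lambda)=B(\lambda)M_{T-t}(\lambda)$ is jointly continuous, and holomorphic in $\lambda$.

The optimal gain is $F_t(\mathbf K)$. The gain in (10) is $\pi_t(\mathbf K)$, where $\pi_t$ interpolates $F_t$ at $\mu_0,\dots,\mu_d$. Fix a cycle in $U\setminus\Sigma$ with winding number one on $\Sigma$ and zero outside $U$. It does not depend on $\mathbf K$ or $d$. For $\lambda\in\Sigma$, Hermite's formula reads
$$F_t(\lambda)-\pi_t(\lambda)=\frac1{2\pi i}\oint\frac{F_t(z)}{z-\lambda}\prod_{j=0}^d\frac{\lambda-\mu_j}{z-\mu_j}\,dz .$$
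A spectral point $\lambda$ that is not a node satisfies $|\lambda|\le|\mu_{d+1}|$, and so $|\lambda-\mu_j|\le2|\mu_j|$ for $1\le j\le d$. Since $\sum_j\mu_j^2\le\sigma^2$,
$$\|F_t(\mathbf K)-\pi_t(\mathbf K)\|\le C^{d+1}|\mu_1\cdots\mu_{d+1}|\le\big(C\sigma/\sqrt{d+1}\big)^{d+1}.$$
The right side is bounded in $d$, so the closed loop satisfies $\|\mathbf x_t\|\le C\|\mathbf x_0\|$. Completion of squares gives
$$J(\mathbf u)-J(\mathbf u^*)=\int_0^T\big\|(F_t(\mathbf K)-\pi_t(\mathbf K))\mathbf x_t\big\|^2dt,$$
and (11) follows. ∎

When $\mu_{d+1}=0$, the operators $L_j(\mathbf K)$ are the spectral projections, and (10) is the localized optimal law of [1].

Eigenvalues of $\mathbf K$ can also be avoided altogether. Suppose $Q,P\ge0$ on $[-\sigma,\sigma]$, so that substitution is allowed. Let $(\hat\lambda_j,\hat f_j)$ be the at most $k$ orthonormal eigenpairs of $\hat{\mathbf K}$. Then (7) becomes
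$$\hat{\mathbf u}_t(\gamma)=-\sum_jB(\hat\lambda_j)M_{T-t}(\hat\lambda_j)\,\hat x_t^j\,\hat f_j(\gamma).\tag{12}$$
Here $\hat x^j$ is the optimal scalar trajectory for the parameter $\hat\lambda_j$, started at $\langle\mathbf x_0,\hat f_j\rangle$. This control satisfies (8), with the following value of $\rho$.

**Proposition 2.** In the scalar setting, with $Q(0),P(0)\ge0$, define the entire function
$$\Phi=\cosh(\omega T)+(B^2P-A)\frac{\sinh(\omega T)}{\omega},\qquad\omega^2=A^2+B^2Q,$$
of $\lambda\in\mathbb C$. Let $R\in(0,\infty]$ be the least modulus of a zero of $\Phi$. Then $\rho=1/R$.

*Proof.* Since $\mathcal H(\lambda)^2=\omega^2I$, the first component of $e^{-T\mathcal H(\lambda)}(1,P(\lambda))^\top$ is $\Phi(\lambda)$. Uniqueness in Proposition 1 gives $\Phi(0)\ne0$. By Lemma 1(i), for small $\lambda$ the components of $\sum_j\lambda^j\Gamma_1^jy^1$ are the functions
$$t\mapsto\lambda^{|v|}e^{(t-T)\mathcal H(\lambda)}(1,P(\lambda))^\top/\Phi(\lambda).$$
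The series therefore has radius of convergence $R$, so $1/R=\limsup_j\|\Gamma_1^jy^1\|^{1/j}\le\rho$.

Here $\rho$ is the spectral radius of the power-compact operator $\Gamma_1|_{X_0}$. If $\rho>0$, this operator has a complex left eigenvector with eigenvalue of modulus $\rho$. That functional cannot vanish on the cyclic vector $y^1$, which proves the reverse inequality. ∎

### E. Information Structure and Complexity

In one *round*, finitely many functions $g\in H$ are chosen and all the functions $\mathbf K_ig$ are returned. Thus subsystem $\gamma$ sends the numbers $g(\gamma)$ and receives their graphon-weighted averages. Local calculations and global inner products are not counted as rounds.

The feedback (10) uses $d+1$ scalar Riccati equations and $d$ rounds per evaluation. It requires no eigenfunctions. The control (12) uses at most $k$ scalar Riccati equations and $k$ rounds in total, each with one function.

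For the general control (7), sending a basis of layer $j-1$ in round $j$ supplies all the data within $k+h$ rounds. Its Riccati equation has order at most $n^2(1+m+\dots+m^{k-1})$.

For $m\ge2$ this order can grow exponentially. The next result avoids that growth at the price of an unspecified constant in the rate. It also permits subsystems with different local parameters.

**Proposition 3.** Let each of $\mathbb A,\mathbb B,\mathbb Q,\mathbb P$ be the sum of multiplication by a measurable matrix function of $\gamma$, bounded by $\Lambda$, and an integral operator of Hilbert–Schmidt norm at most $\Lambda$. Let $\mathbb Q,\mathbb P$ be self-adjoint and non-negative. For each $k\ge1$, a control with
$$J(\mathbf u)-J(\mathbf u^*)\le(C/k)^k\|\mathbf x_0\|^2,\qquad C=C(\Lambda,T,n,n_u),$$
can be computed from $\mathbf x_0$ in $2k+1$ rounds. Each round applies these integral operators or their adjoints to $O(k)$ functions. The only Riccati equation solved by a subsystem is its own $n\times n$ equation.

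*Proof.* See Appendix C. ∎

## V. Optimality of the Rate

A *$k$-round scheme* knows the model, $\sigma$ and $\mathbf x_0$. It performs $k$ rounds and then outputs a control $\mathbf u\in L^2([0,T];H^{n_u})$. Its queries and output are arbitrary deterministic functions of the information received so far. Each round may contain any finite number of queries.

Let $\mathcal K_2$ be the set of couplings satisfying Assumption 1. Let $\mathcal K_\infty\subset\mathcal K_2$ consist of those with $\sum_i\mathbf K_i(\gamma,\gamma')^2\le\sigma^2$ almost everywhere. For $\mathcal K$ equal to either set, define
$$E_k=\inf_{k\text{-round schemes}}\ \sup_{\mathbf K\in\mathcal K,\ \|\mathbf x_0\|\le1}\big(J(\mathbf u)-J(\mathbf u^*)\big).$$

**Assumption 2.** $Q(\mathbf K)$ and $P(\mathbf K)$ are self-adjoint and non-negative for all couplings whose operator norms are sufficiently small.

A weight $F$ has this property if it is a sum of terms $G^*G$, or if $F=F^*$ and $F_\emptyset$ is positive definite.

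**Lemma 4.** Let $0<\eta<\rho$. There are unit vectors $\xi\in\mathbb R^n$ and $\theta_1,\theta_2,\ldots\in\mathbb R^m$, and constants $c,L>0$, with the following property. For all large $k$, some integer $N\in(k,k+L]$ satisfies
$$\|\Omega\,\Gamma(\theta_N)\cdots\Gamma(\theta_1)y^\xi\|\ge c(\rho-\eta)^N.$$

*Proof.* See Appendix B. ∎

**Theorem 3.** Under Assumption 2, for both $\mathcal K=\mathcal K_2$ and $\mathcal K=\mathcal K_\infty$,
$$\lim_{k\to\infty}k\,E_k^{1/k}=\frac{\rho^2\sigma^2}{2}.$$

*Proof.* Theorem 1, with compression and with $k-h$ in place of $k$, gives the upper bound on $\mathcal K_2$. It remains to prove the lower bound on $\mathcal K_\infty$ when $\rho>0$.

Fix $\delta\in(0,1)$ and $\eta\in(0,\rho)$. For large $k$, take $\xi,\theta_j,N$ from Lemma 4. Let $q$ be the least odd positive integer with $q(q-1)/2\ge N$, and put $b=\sigma/q$. Then $Nb^2\to\sigma^2/2$.

*Step 1: a chain with a large response at its end.* On $\mathbb R^{N+1}$, with basis $e_0,\dots,e_N$, define
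$$Z_i=\sum_{j=1}^N\theta_j^i\big(e_je_{j-1}^\top+\varepsilon_ie_{j-1}e_j^\top\big),\qquad\|Z_i\|\le2.$$
For large $N$ and complex $|\zeta|\le2$, the Neumann series defines
$$\Omega\big(I-\zeta b\,\Gamma(Z)\big)^{-1}(y^\xi\otimes e_0)=\sum_{j=0}^NU_j(\zeta)\otimes e_j .$$
The terms of $U_N$ correspond to walks from $0$ to $N$. Each step contributes $\zeta b\,\Gamma(\theta)$ for some unit vector $\theta$. There is exactly one walk of length $N$. Hence $\varphi(\zeta)=(\zeta b)^{-N}U_N(\zeta)$ is holomorphic, and $\|\varphi(0)\|\ge c(\rho-\eta)^N$.

The number of walks of length $N+2s$ is at most $\binom{N+2s}s\le(1+\eta)^{N+2s}\eta^{-s}$. Put $\rho_+=(1+\eta)(\rho+\eta)$. Since $\kappa_\ell\le C_\eta(\rho+\eta)^\ell$, for large $N$ we obtain
$$\max_{|\zeta|\le2}\|\varphi(\zeta)\|\le C_\eta\rho_+^N\sum_{s\ge0}\big(4b^2\rho_+^2/\eta\big)^s\le2C_\eta\rho_+^N .$$
Let $\nu>0$ be the harmonic measure at $0$ of the slit $[1-\delta,1]$ in the disc $|\zeta|<2$. It depends only on $\delta$. As $\log\|\varphi\|$ is subharmonic,
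$$\|\varphi(0)\|\le\Big(\max_{[1-\delta,1]}\|\varphi\|\Big)^\nu\big(2C_\eta\rho_+^N\big)^{1-\nu}.$$
We may therefore fix a real $\zeta\in[1-\delta,1]$ with
$$\|U_N(\zeta)\|\ge c'\big((1-\delta)b\rho_-\big)^N,\qquad\rho_-=(\rho-\eta)^{1/\nu}\rho_+^{1-1/\nu},\tag{13}$$
where $c'>0$ does not depend on $k$.

*Step 2: realizing the chain by bounded graphons.* Divide $[0,1]$ into $q$ equal intervals and regard them as the vertices of a complete graph. Since $q$ is odd, this graph has an Euler circuit. Let $I_0,\dots,I_N$ be the intervals visited along its first $N$ edges.

Suppose $\psi_0,\dots,\psi_N$ are mutually orthogonal, where $\psi_j$ takes values $\pm1$ on $I_j$ and vanishes elsewhere. Set
$$\mathbf K_i(\gamma,\gamma')=\zeta\sigma\sum_{j=1}^N\theta_j^i\big(\psi_j(\gamma)\psi_{j-1}(\gamma')+\varepsilon_i\psi_{j-1}(\gamma)\psi_j(\gamma')\big).$$
No edge is repeated, so the $2N$ supporting rectangles are disjoint. Hence $\sum_i\mathbf K_i(\gamma,\gamma')^2\le\sigma^2$.

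In the orthonormal system $f_j=\sqrt q\,\psi_j$, the operator $\mathbf K_i$ has matrix $\zeta bZ_i$, and it vanishes on the orthogonal complement. Its norm is at most $2b$, so Assumption 2 gives $\mathbf K\in\mathcal K_\infty$ for large $k$. By Lemma 1(i), the optimal control for $\mathbf x_0=\xi\otimes f_0$ is $\sum_jU_j(\zeta)\otimes f_j$.

*Step 3: hiding the end of the chain.* The Hobby–Rice theorem [13] states that, given finitely many integrable real functions on an interval, some $\pm1$-valued step function is orthogonal to all of them.

Fix a scheme, let $\psi_0$ be the indicator of $I_0$, and supply $\mathbf x_0=\xi\otimes f_0$. Once the queries of round $j\le k$ are made, choose $\psi_j$ orthogonal to $\psi_0,\dots,\psi_{j-1}$ and to all queries so far. Answer each query $g$ of this round by
$$\sum_{l<j}\langle g,f_l\rangle\,\mathbf K_if_l ,$$
an expression that involves only $f_0,\dots,f_j$. After round $k$, choose $\psi_{k+1},\dots,\psi_N$ in the same way. A query of round $j$ is then orthogonal to $f_j,\dots,f_N$, so every answer equals $\mathbf K_ig$.

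Since $N>k$, replacing $\psi_N$ by $-\psi_N$ changes no answer. The scheme thus outputs the same control for two couplings whose optimal controls differ by $2U_N(\zeta)\otimes f_N$. By (4), its excess cost for one of them is at least $\|U_N(\zeta)\|^2$.

Since $N-k\le L$, (13) yields
$$\liminf_{k\to\infty}kE_k^{1/k}\ge(1-\delta)^2\rho_-^2\sigma^2/2 .$$
Let $\eta\to0$, so that $\rho_-\to\rho$, and then let $\delta\to0$. ∎

## VI. Discussion

The reduction to scalar Riccati equations comes from [1]. The projected problem (7) extends the invariant-subspace reduction of [3] to subspaces that are not invariant. Krylov projection of Riccati equations is an established technique, and Koskela and Mena [14] proved superlinear convergence for differential Riccati equations with low-rank data. Here the weights may have full rank, and the decay comes from the square integrability of the kernels. Polynomial filters for LQR appear in [8]; Theorem 2 gains its rate by interpolating at the dominant eigenvalues.

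Superlinear convergence of Krylov methods for compact perturbations of the identity goes back to Winther [15] and Moret [16], and the last step of Appendix C is a form of Moret's estimate. Lemma 1(i) uses the standard linearization of non-commutative functions; see [19] for related spectral radii. Hiding a chain from adaptive queries is Nemirovsky's method [17], and weighted paths are used for lower bounds on matrix functions in [18]. The contribution of Theorems 1 and 3 is the matching constant. It rests on Lemmas 1(iii) and 3 for the upper bound, and on Lemma 4 and the Euler circuit construction for the lower bound.

The constants depend on $T$, and exact arithmetic is assumed. Theorem 3 concerns deterministic synthesis before the system is run. It does not cover randomized schemes, or feedback laws such as (10) that communicate throughout $[0,T]$. The constants in (11) and Proposition 3 are not claimed to be optimal.

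## VII. Example

Consider all symmetric graphons with values in $[-1,1]$, and take
$$A(\lambda)=2+\lambda,\qquad B(\lambda)=1,\qquad Q(\lambda)=(1-\lambda)^2,\qquad P(\lambda)=2+\lambda .$$
Assumptions 1 and 2 hold with $\sigma=1$. Since $B^2P=A$,
$$\Phi(\lambda)=\cosh\big(T\sqrt{2\lambda^2+2\lambda+5}\big).$$
Its zeros solve $2\lambda^2+2\lambda+5+\pi^2(j+\frac12)^2/T^2=0$ for integers $j\ge0$. They form conjugate pairs, and the smallest satisfy $2R^2=5+\pi^2/(4T^2)$. Theorem 3 and Proposition 2 give
$$E_k=\left(\frac{1+o(1)}{\big(5+\pi^2/(4T^2)\big)\,k}\right)^k,$$
and (12) attains this with at most $k$ scalar Riccati equations.

For comparison, the truncated law of [1] applies the gain $M_{T-t}(0)$ to each discarded mode. Start it from a unit eigenfunction whose eigenvalue $\lambda$ was discarded. Its excess cost is
$$\int_0^T\big(M_{T-t}(\lambda)-M_{T-t}(0)\big)^2\|\mathbf x_t\|^2dt\ge c\lambda^2 .$$
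Indeed, $\|\mathbf x_t\|$ is bounded below, while $(M_t(\lambda)-M_t(0))/\lambda$ is continuous on $[0,T]\times[-1,1]$ and equals $1$ at $t=0$.

For $d\ge1$, take a symmetric Hadamard matrix whose order $N\in(d,2d]$ is a power of two. Halve it and make a small symmetric perturbation that separates its eigenvalues. The resulting step graphon has $N$ distinct eigenvalues of modulus at least $1/(3\sqrt N)$. Truncation to $d$ modes therefore has worst-case excess cost at least $c/(18d)$.

With the same $d+1$ Riccati equations, the feedback (10) loses at most $(C/(d+1))^{d+1}$. It uses $d$ successive neighbour exchanges in place of $d$ eigenfunction aggregates.

## Appendix A. Proof of Lemma 3

*A first estimate.* For $j\ge1$, the pair $(I-\Pi_{j-1})\mathbf w^*$ solves (2) for the operators compressed to $(V_{j-1}^\perp)^n$. Its initial state is zero, its forcing is $(I-\Pi_{j-1})\mathcal H(\mathbf K)\Pi_{j-1}\mathbf w^*$, and its terminal offset is $(I-\Pi_{j-1})\mathbb P\Pi_{j-1}\mathbf x^*_T$. Compression preserves non-negativity, so Proposition 1 and Lemma 2 give
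$$r_j\le C\sum_{\max(0,j-h)\le i<j}b_{i+1}\cdots b_j\,r_i,\qquad r_0\le C\|\mathbf x_0\|.\tag{14}$$
If $b_j=0$, then $r_j=0$ and all layers from $j$ onward vanish. Quotients with zero denominator below are defined to be zero.

Put $s_j=r_j/\beta_j$ and $\bar s_j=\max\{s_i:\max(0,j-h)\le i\le j\}$. Then (14) implies
$$\bar s_j\le C_1\bar s_{j-1},\qquad C_1\ge1.\tag{15}$$

*A recurrence across layers.* Let $\mathbf y=(\mathbf K^v\mathbf w^*)_{|v|<h}$, which lies in $X_0\otimes H$ by Lemma 1. Put $z_j=\Delta_j\mathbf y/\beta_j$. Splitting $\mathbf w^*$ into its layers below $j$ and the remainder, Lemma 2 gives the first of the inequalities
$$\|z_j\|\le C\bar s_j,\qquad s_j\le\|z_j\|+b_{j+1}s_{j+1}.\tag{16}$$
The second follows from $r_j\le\|\Delta_j\mathbf w^*\|+r_{j+1}$.

For $j\ge1$, apply $\Delta_j$ to $\mathbf y=\mathbf y^0+\Gamma(\mathbf K)\mathbf y$ and divide by $\beta_j$. With $\Theta_j=\Delta_j\mathbf K\Delta_{j-1}/b_j$, this gives
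$$z_j=\Gamma(\Theta_j)z_{j-1}+\Gamma(\Delta_j\mathbf K\Delta_j)z_j+b_{j+1}\Gamma(\Delta_j\mathbf K\Delta_{j+1})z_{j+1}.$$
Set $\tau_j=a_j+b_{j+1}$. By (15) and (16),
$$\|z_j-\Gamma(\Theta_j)z_{j-1}\|\le C\tau_j\bar s_j.\tag{17}$$

*Weakly coupled stretches.* Let $\ell>h$, and suppose that $\tau_i\le\tau$ for $j<i\le j+\ell$. Iterate (17), using Lemma 1(iii) for the products and (15) for the errors. Together with (16), this gives
$$s_i\le(C\kappa_{i-j}+C_\ell\tau)\,\bar s_j,\qquad j<i\le j+\ell,$$
where $C$ does not depend on $\ell$. By (5), we can choose $\ell$ so that
$$C\max_{\ell-h\le l\le\ell}\kappa_l\le\tfrac12(\rho+\eta)^\ell .$$
Then choose $\tau>0$ so that $C_\ell\tau\le\frac12(\rho+\eta)^\ell$. Every such stretch now satisfies
$$\bar s_{j+\ell}\le(\rho+\eta)^\ell\bar s_j.\tag{18}$$

By (6), $\sum_i\tau_i^2\le2\sigma^2$, so at most $2\sigma^2/\tau^2$ indices have $\tau_i>\tau$. Divide $\{1,\dots,j\}$ into consecutive blocks of length $\ell$ and one shorter block. Use (15) on the shorter block and on the boundedly many blocks containing such an index. Use (18) on all the others. The result is $\bar s_j\le C_\eta(\rho+\eta)^j\|\mathbf x_0\|$. ∎

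## Appendix B. Proof of Lemma 4

We complexify all spaces. We use the Berger–Wang formula of Shulman and Turovskii [12]: the joint spectral radius of a norm-precompact set of compact operators on a Banach space equals
$$\limsup_{\ell\to\infty}\ \sup_\Psi\ \operatorname{spr}(\Psi)^{1/\ell}.$$
Here $\Psi$ ranges over the products of $\ell$ members of the set, and $\operatorname{spr}$ is the spectral radius.

*An eventually periodic sequence.* Apply the formula to the products of $h$ operators $\Gamma(\theta)|_{X_0}$ with real unit vectors $\theta$. By Lemma 1(ii), these form a compact set of compact operators, and their joint spectral radius is $\rho^h$. We obtain a compact product $\Psi$ of some number $\ell$ of factors $\Gamma(\theta)|_{X_0}$, with an eigenvalue $\lambda$ satisfying $|\lambda|\ge(\rho-\eta)^\ell$.

Choose a non-zero continuous functional $\alpha$ on $X_0$ with $\alpha\Psi=\lambda\alpha$. By the definition of $X_0$, there are a word $v$ and a real unit vector $\xi$ with $\alpha(\Gamma^vy^\xi)\ne0$. Then $\|\Psi^j\Gamma^vy^\xi\|\ge c|\lambda|^j$ for all $j$.

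Let $\theta_1,\theta_2,\dots$ list the factors of $\Gamma^v$ and then those of $\Psi$ repeatedly, in order of application. Put $y^{(j)}=\Gamma(\theta_j)\cdots\Gamma(\theta_1)y^\xi$. Then
$$\limsup_j\|y^{(j)}\|^{1/j}\ge\rho-\eta.\tag{19}$$

*The growth appears in the control.* Let $e_0,\dots,e_{|v|+\ell-1}$ be the standard basis of $\mathbb C^{|v|+\ell}$, and extend the indexing by $e_{j+\ell}=e_j$ for $j\ge|v|$. Define matrices $Z_i$ by $Z_ie_{j-1}=\theta_j^ie_j$, which is consistent by periodicity. The operator $\Gamma(Z)$ is power-compact. Hence
$$\mathbf y(z)=(I-z\Gamma(Z))^{-1}(y^\xi\otimes e_0)$$
is meromorphic on $\mathbb C$. Its Taylor coefficients at zero are $y^{(j)}\otimes e_j$. By (19), it has a pole $z_0$ with $0<|z_0|\le1/(\rho-\eta)$.

Put $\mathbf u(z)=\Omega\mathbf y(z)$. By Lemma 1(i), away from the poles the pair $(\mathbf x,\mathbf p)=\mathbf y_\emptyset(z)$ satisfies
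$$\dot{\mathbf x}=A(zZ)\mathbf x+B(zZ)\mathbf u(z),\qquad\mathbf x_0=\xi\otimes e_0,$$
$$\dot{\mathbf p}=-Q(zZ)\mathbf x-A^*(zZ)\mathbf p,\qquad\mathbf p_T=P(zZ)\mathbf x_T .$$
Suppose $\mathbf u$ were holomorphic at $z_0$. Solving these two linear equations in turn would make $\mathbf x$ and $\mathbf p$ holomorphic there, and hence every component of $\mathbf y$. This is a contradiction, so $z_0$ is a pole of $\mathbf u$.

*Bounded gaps.* Choose a scalar polynomial $\chi$ such that the only pole of $\chi\mathbf u$ in $|z|\le|z_0|$ is a simple pole at $z_0$. The norm of the $j$th Taylor coefficient of $\chi\mathbf u$ is then asymptotic to a positive multiple of $|z_0|^{-j}$. This coefficient is a fixed linear combination of the vectors $\Omega y^{(N)}\otimes e_N$ with $j-\deg\chi\le N\le j$. For large $j$, one of them therefore has norm at least $c(\rho-\eta)^N$. Take $L=\deg\chi+1$ and $j=k+L$. ∎

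## Appendix C. Proof of Proposition 3

Test $\mathbb Q$ and $\mathbb P$ on a fixed vector times the indicator of a set times the Rademacher functions. These sequences tend weakly to zero, so the compact parts disappear in the limit. It follows that the multiplication parts are symmetric and non-negative almost everywhere. Proposition 1 thus applies to the uncoupled problem, which each subsystem solves using its own Riccati equation.

Let $\mathbb H_1$ and $\mathbb P_1$ be the differences between the coupled and uncoupled Hamiltonian and terminal operators. Both have Hilbert–Schmidt norm at most $C$. For $\mathbf w=(\mathbf x,\mathbf p)\in Y\otimes H$, let $\mathcal T\mathbf w$ solve the uncoupled problem (2) with zero initial state, forcing $\mathbb H_1\mathbf w$ and offset $\mathbb P_1\mathbf x_T$. Then $\mathbf w^*=\mathbf w^0+\mathcal T\mathbf w^*$, where $\mathbf w^0$ is the uncoupled optimal pair.

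The scalar embedding $W^{1,2}\to L^2$ and evaluation at $T$ are Hilbert–Schmidt, so $\|\mathcal T\|_2\le C$. The equation $(I-\mathcal T)\mathbf w=\mathbf f$ says that $\mathbf w-\mathbf f$ solves the coupled problem with zero initial state and with the forcing and offset generated by $\mathbf f$. Proposition 1 therefore gives $\|(I-\mathcal T)^{-1}\|\le C$.

*Polynomials in time.* Let $\mathcal P$ be the orthogonal projection of $Y\otimes H$ onto polynomials in $t$ of degree at most $k$. Since $\mathcal T$ maps boundedly into $W^{2,2}$, we have $\|(I-\mathcal P)\mathcal T\|\to0$ as $k\to\infty$, uniformly in the data. Thus $\mathcal L=I-\mathcal P\mathcal T$ has an inverse of norm at most $C$ for $k\ge k_0$. For $k<k_0$, the zero control proves the claim after enlarging $C$.

Put $\tilde{\mathbf w}=\mathcal L^{-1}\mathcal P\mathbf w^0$. Then $\mathcal L(\mathbf w^*-\tilde{\mathbf w})=(I-\mathcal P)\mathbf w^*$. The pair $\mathbf w^*$ solves an autonomous linear equation with bounded generator, so Taylor's formula gives
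$$\|\mathbf w^*-\tilde{\mathbf w}\|\le C^k\|\mathbf x_0\|/k!\,.$$

*Residual minimization.* Orthonormalize $(\mathcal P\mathcal T)^j\mathcal P\mathbf w^0$, $0\le j\le k$, to obtain $e_1,\dots,e_{k+1}$. If this process terminates early, its span is invariant and contains $\tilde{\mathbf w}$. Otherwise, writing vol for the volume of a parallelepiped,
$$\operatorname{dist}\big(e_1,\operatorname{span}_{j\le k}\mathcal Le_j\big)=\frac{\operatorname{vol}(e_1,\mathcal Le_1,\dots,\mathcal Le_k)}{\operatorname{vol}(\mathcal Le_1,\dots,\mathcal Le_k)}\le\|\mathcal L^{-1}\|^k\prod_{j=1}^k|\langle e_{j+1},\mathcal P\mathcal Te_j\rangle|,$$
because the numerator is a triangular determinant. By the arithmetic–geometric mean inequality, the last product is at most $(\|\mathcal T\|_2^2/k)^{k/2}$.

Let $\mathbf w=(\mathbf x,\mathbf p)$ minimize $\|\mathcal P\mathbf w^0-\mathcal L\mathbf w\|$ over the span of the $e_j$ with $j\le k$. The preceding estimates give $\|\mathbf w-\mathbf w^*\|\le(C/k)^{k/2}\|\mathbf x_0\|$. By (4), which uses only boundedness and non-negativity of the operators, $\mathbf u=-\mathbb B^\top\mathbf p$ has the stated excess cost.

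Each of the $k$ applications of $\mathcal T$ acts on $k+1$ polynomial coefficients. It takes two rounds, because of the term $\mathbb B\mathbb B^\top$. One further round produces $\mathbf u$. ∎
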